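# One Multiplicative Unit and the Cost of Structural Contraction in Wand-Free BI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In BI sequent calculus the multiplicative unit can force the duplication of a whole structure, even when the multiplicative implication (the wand) is absent. We determine what this costs in the wand-free fragment. If the unit has no negative occurrence, contraction of single formulas suffices and derivability is PSPACE-complete. With a single occurrence of the unit, derivability is already TOWER-complete, as it is for the whole fragment.

## 1 Introduction

The logic BI [9] combines intuitionistic logic with multiplicative intuitionistic linear logic. Its sequent calculus LBI [10] allows any part of an antecedent to be contracted. Arisaka [1] observed that this generality cannot be given up, and found two causes: the wand $-\!\!*$, and the interaction of $\supset$ with the multiplicative unit. Full BI is now known to be undecidable [6], by encodings that use the wand. In this work we remove the wand and measure the second cause on its own.

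### 1.1 Wand-free BI

The connectives are $\top,\bot,\wedge,\vee,\supset,*$ and the unit $1$ of $*$. Antecedents are built with ";", which stands for $\wedge$, and ",", which stands for $*$. Only ";" admits weakening and contraction.

The unit lets a formula leave the scope of a comma. Arisaka's example is
$$(1;p_1),(1;p_1\supset p_2)\vdash p_2 .$$
To derive it, one duplicates the entire antecedent, reduces one copy to $p_1$, and reduces the other to $p_1\supset p_2$.

### 1.2 Research problem and contributions

The example looks like a small irregularity of the unit laws. Is the unit the only cause of structural contraction in wand-free BI, and how much harder does it make the logic? We prove the following for wand-free sequents.

1. If $1$ has no negative occurrence, only formulas $F\supset G$ need to be contracted, and derivability is PSPACE-complete (Theorem 1).
2. In general, derivability is in TOWER (Theorem 2).
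3. Derivability is TOWER-hard for sequents in which $1$ occurs exactly once (Theorem 3).

The third is the main result. It implies that the sequents needed in a derivation have no elementary size bound, even if Cut is allowed.

We work from LBI rather than from the calculus LBIZ of [1]. As defined there, LBIZ misses some wand-free theorems (Observation 1).

### 1.3 Structure of the remaining sections

Section 2 fixes notation. Section 3 introduces a calculus LBIP, and Section 4 derives the upper bounds from it. Section 5 proves the lower bound. Section 6 concludes with a comparison to earlier work. Three routine proofs are in the appendices.

## 2 Wand-Free BI Proof Theory - Preliminaries

**Definition 1 (Formulas, structures, sequents).** Formulas and structures are given by
$$F ::= p\mid\top\mid\bot\mid 1\mid F\wedge F\mid F\vee F\mid F\supset F\mid F*F,\qquad \Gamma ::= F\mid \Gamma;\Gamma\mid\Gamma,\Gamma .$$
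Both structural connectives are associative and commutative. A context $\Gamma(-)$ is a structure with a hole, and a sequent has the form $\Gamma\vdash H$.

The formula occurrences from which a structure is built are its *leaves*. The *layer* of a leaf $F$ is the largest substructure $\Sigma;F$ having that leaf as a ";"-component, where $\Sigma$ may be absent. The size $|F|$ counts variables and connectives. The size of a structure or sequent is the sum of the sizes of its formulas.

**Definition 2 (Plain sequents).** Leaves of the antecedent are negative and the consequent is positive. Polarity is reversed in the left argument of $\supset$ and preserved elsewhere. A sequent is *plain* if every negative occurrence of $1$ is a leaf lying under no comma.

In particular, a sequent with no negative $1$ is plain.

$$\frac{}{p\vdash p}\,id\qquad \frac{}{1\vdash 1}\,1R\qquad \frac{}{\Gamma(\bot)\vdash H}\,\bot L\qquad \frac{}{\Gamma\vdash\top}\,\top R$$

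$$\frac{\Gamma(F;G)\vdash H}{\Gamma(F\wedge G)\vdash H}\wedge\! L\qquad \frac{\Gamma(F)\vdash H\quad\Gamma(G)\vdash H}{\Gamma(F\vee G)\vdash H}\vee\! L\qquad \frac{\Gamma(F,G)\vdash H}{\Gamma(F*G)\vdash H}*\!L$$

$$\frac{\Gamma\vdash F\quad\Gamma\vdash G}{\Gamma\vdash F\wedge G}\wedge\! R\qquad \frac{\Gamma\vdash F_i}{\Gamma\vdash F_1\vee F_2}\vee\! R\qquad \frac{\Gamma_1\vdash F\quad\Gamma_2\vdash G}{\Gamma_1,\Gamma_2\vdash F*G}*\!R$$

$$\frac{\Sigma\vdash F\quad\Gamma(\Sigma;G)\vdash H}{\Gamma(\Sigma;F\supset G)\vdash H}\supset\! L\qquad \frac{\Gamma;F\vdash G}{\Gamma\vdash F\supset G}\supset\! R$$

$$\frac{\Gamma(\Sigma)\vdash H}{\Gamma(\Sigma;\Theta)\vdash H}Wk\qquad \frac{\Gamma(\Sigma;\Sigma)\vdash H}{\Gamma(\Sigma)\vdash H}Ctr\qquad \frac{\Gamma(\Sigma;\top)\vdash H}{\Gamma(\Sigma)\vdash H}Eq_1\qquad \frac{\Gamma(\Sigma,1)\vdash H}{\Gamma(\Sigma)\vdash H}Eq_2$$

**Fig. 1.** The wand-free rules of LBI, in the variant of [1]. $Eq_1$ and $Eq_2$ apply in both directions.

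A *BI algebra* is a Heyting algebra with a residuated commutative monoid $(*,1)$. We use two known facts.

**Lemma 1 (Cut admissibility and algebraic completeness [2, 6, 10]).** A wand-free sequent is derivable in BI iff it is derivable by the rules of Figure 1, iff it is valid in all BI algebras.

Restricting $id$ to variables is harmless, by the usual induction on formulas.

Put $N_0=2$ and $N_{h+1}=2^{N_h}$. TOWER is the class of problems decidable in time $N_{g(n)}$ for some elementary function $g$. Hardness is with respect to elementary reductions, and no TOWER-hard problem is elementary [13].

## 3 LBIP: A Calculus That Duplicates Only Implications

### 3.1 Reductions and splits

The next definition combines the ideas behind the essences and candidates of [1].

**Definition 3 (Reductions and splits).** Write $\Delta\leadsto\Delta'$ if $\Delta'$ results from $\Delta$ by zero or more steps of the forms
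$$\Gamma(\Sigma;\Theta)\mapsto\Gamma(\Sigma)\quad\text{(weakening)},\qquad \Gamma(\Sigma,1)\mapsto\Gamma(\Sigma).$$
The *splits* of $\Delta$ are the trivial splits $\langle\Delta\mid 1\rangle$ and $\langle 1\mid\Delta\rangle$, and the proper splits $\langle\Delta_1\mid\Delta_2\rangle$ with $\Delta\leadsto\Delta_1,\Delta_2$.

**Definition 4 (LBIP).** LBIP has the rules $\bot L,\top R,\wedge L,\vee L,*L,\wedge R,\vee R,\supset\!R$ of Figure 1, together with

$$\frac{}{\Delta\vdash\alpha}\,id'\qquad \frac{\Delta\vdash G}{\Delta\vdash F\supset G}\supset\!R'\qquad \frac{\Delta_1\vdash F\quad\Delta_2\vdash G}{\Delta\vdash F*G}*\!R'$$

$$\frac{\Sigma;F\supset G\vdash F\qquad\Delta(\Sigma;G)\vdash H}{\Delta(\Sigma;F\supset G)\vdash H}\supset\!L'$$

In $id'$, $\alpha$ is a variable or $1$, and $\Delta\leadsto\alpha$. In $*R'$, $\langle\Delta_1\mid\Delta_2\rangle$ is a split of $\Delta$. In $\supset\!L'$, $\Sigma;F\supset G$ is the layer of the principal leaf.

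LBIP$^+$ adds $Ctr$ and a rule $Red$, which infers $\Delta\vdash H$ from $\Delta'\vdash H$ when $\Delta\leadsto\Delta'$.

Every rule of LBIP$^+$ is derivable in LBI. Among the rules of LBIP only $\supset\!L'$ needs contraction: read upwards, it contracts $F\supset G$, applies $\supset\!L$, and weakens the right premise. Each LBIP rule with a plain conclusion has plain premises.

Unlike an essence, a reduction may weaken anywhere before it removes a unit. This matters.

**Observation 1 (Essences do not suffice).** Let $K=(e*\top)\supset(b_0\vee b_1)$. The sequent
$$(p;((1;e),q)),\,K\ \vdash\ (b_0*\top)\vee(b_1*\top)$$
is derivable in LBI, but not in LBIZ as defined in [1].

*Proof.* In LBI, weaken $p$ away and regroup to $((1;e),K),q$. Contract $(1;e),K$ and reduce one copy to $K$. Then $\supset\!L$, $\vee L$, weakening and right rules finish the derivation.

In LBIZ only $\vee R$ and $\supset\!L$ match the sequent. The only essence available for $\supset\!L$ is $K$ itself, which gives the left premise $K\vdash e*\top$. This premise and both possible premises of $\vee R$ fail in the two-element algebra with $*=\wedge$. $\square$

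### 3.2 Forcing between structures

**Definition 5 (Unfoldings and forcing).** The *unfolding* of $F\wedge G$ is $(F;G)$, that of $F*G$ is $(F,G)$, and that of $F\supset G$ is $G$. The formula $F\vee G$ has the two unfoldings $F$ and $G$.

Define $\Delta\Vdash\Gamma$ by recursion on $|\Gamma|$, regarding $\Gamma$ as a binary tree.

- $\Delta\Vdash\Gamma_1;\Gamma_2$ iff $\Delta\Vdash\Gamma_1$ and $\Delta\Vdash\Gamma_2$.
- $\Delta\Vdash\Gamma_1,\Gamma_2$ iff $\Delta_1\Vdash\Gamma_1$ and $\Delta_2\Vdash\Gamma_2$ for some split $\langle\Delta_1\mid\Delta_2\rangle$ of $\Delta$.
- $\Delta\Vdash F$ iff $F=\top$, or $\Delta\leadsto F$, or $\Delta$ forces an unfolding of $F$.

**Lemma 2 (Properties of forcing).**

(a) If $\Delta\leadsto\Delta'\Vdash\Gamma$, then $\Delta\Vdash\Gamma$. Also $\Delta\Vdash\Delta$.

(b) Forcing is invariant under associativity and commutativity in $\Gamma$. If $\Delta$ forces the antecedent of the conclusion of $Wk$, $Ctr$, $Eq_1$ or $Eq_2$, it forces that of the premise.

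(c) Let $\Delta^\bullet$ result from $\Delta$ by replacing one leaf with one of its unfoldings. Then $\Delta\Vdash\Gamma$ implies $\Delta^\bullet\Vdash\Gamma$.

*Proof.* See Appendix A. $\square$

Suppose $\Delta\Vdash\Gamma(\Sigma)$. Unwinding the definition along the path to the hole gives a *trail* $\Delta=\Delta_0,\dots,\Delta_m=W$ with $W\Vdash\Sigma$. At a semicolon $\Delta_{i+1}=\Delta_i$, and at a comma $\Delta_{i+1}$ is one side of a split of $\Delta_i$. We call $W$ a *witness*. For every $\Sigma'$,
$$W\Vdash\Sigma'\ \text{ implies }\ \Delta\Vdash\Gamma(\Sigma'). \tag{1}$$

Reductions only delete leaves, so a replacement as in Lemma 2(c) can be made throughout a trail, wherever the leaf survives. By that lemma the result is a trail for $\Delta^\bullet$. Hence
$$W^\bullet\Vdash\Sigma'\ \text{ implies }\ \Delta^\bullet\Vdash\Gamma(\Sigma'). \tag{2}$$

## 4 Main Properties of LBIP

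### 4.1 Simulation of LBI

Call a derivation *frugal* if $\supset\!R$ adds a formula only to antecedents that do not already force it.

**Proposition 1 (Simulation).** Let $\Gamma\vdash H$ be LBI-derivable and let $\Delta\Vdash\Gamma$. Then $\Delta\vdash H$ is LBIP$^+$-derivable. If $\Delta\vdash H$ is plain, it has a frugal LBIP derivation.

*Proof.* We use induction on the LBI derivation, for all $\Delta$ at once.

*Structural rules and axioms.* Structural rules are covered by Lemma 2(b). The axioms $id$ and $1R$ become $id'$, and $\top R$ is unchanged. For $\bot L$ a witness reduces to $\bot$, so $\bot$ is a leaf of $\Delta$.

*Right rules.* The cases $\wedge R$, $\vee R$ and $*R$ are immediate. Consider $\supset\!R$ with premise $\Gamma;F\vdash G$. If $\Delta\Vdash F$, apply the induction hypothesis to $\Delta$ and use $\supset\!R'$. Otherwise apply it to $\Delta;F$ and use $\supset\!R$.

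*Left rules.* Write the conclusion as $\Gamma(\Sigma;K)\vdash H$, with $K$ principal and $\Sigma$ absent except in $\supset\!L$. Take a witness $W\Vdash\Sigma;K$. If $W$ forces an unfolding $\Phi$ of $K$, then $\Delta\Vdash\Gamma(\Sigma;\Phi)$ by (1), and the induction hypothesis concludes.

Otherwise $W\leadsto K$. A trail that enters the $1$ supplied by a trivial split stays at $1$. So this trail never does, and $K$ is a leaf of $\Delta$. There are three cases.

1. *$K$ is not an implication.* For each unfolding $\Phi$ we have $W^\bullet\leadsto\Phi$, so $\Delta^\bullet\Vdash\Gamma(\Phi)$ by (2). Apply the induction hypothesis and then the same left rule.

2. *$K=F\supset G$ and $\Delta\vdash H$ is plain.* No leaf $1$ lies under a comma, so all the reductions involved are weakenings. Since $W\leadsto K$, the layer of $K$ in $W$ is all of $W$. Weakening, and passing to one side of a comma, change the layer of a surviving leaf only by weakening.

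   Hence the layer $\Lambda$ of $K$ in $\Delta$ satisfies $\Lambda\leadsto W\Vdash\Sigma$, and the induction hypothesis gives $\Lambda\vdash F$. Also $W^\bullet\Vdash\Sigma;G$, so (2) and the induction hypothesis give $\Delta^\bullet\vdash H$. Apply $\supset\!L'$.

3. *$K=F\supset G$ in general.* We first expose the witness. Let $C_m(-)$ be the empty context, and define $C_i(-)$ to be

   - $C_{i+1}(-);\Delta_i$ at a semicolon;
   - $C_{i+1}(-),\Theta$ at a proper split $\langle\Delta_{i+1}\mid\Theta\rangle$;
   - $C_{i+1}(-)$ at a trivial split.

   By induction along the trail, $\Delta\vdash H$ follows from $C_0(W)\vdash H$ by $Ctr$ and $Red$, and $W'\Vdash\Sigma'$ implies $C_0(W')\Vdash\Gamma(\Sigma')$. One more $Ctr$ and $Red$ lead up to $C_0(W;K)\vdash H$.

   The layer of this $K$ reduces to $W$, so it forces $\Sigma$. Moreover $C_0(W;G)\Vdash\Gamma(\Sigma;G)$. The induction hypothesis therefore supplies both premises of $\supset\!L'$. $\square$

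### 4.2 Plain sequents

**Definition 6 (Weight).** Put
$$\|F\|=|F|,\qquad \|\Gamma;\Delta\|=\max(\|\Gamma\|,\|\Delta\|),\qquad \|\Gamma,\Delta\|=\|\Gamma\|+\|\Delta\|.$$
The weight of $\Delta\vdash H$ is $\max(\|\Delta\|,|H|)$.

By inspection, no premise of an LBIP$^+$ rule is heavier than its conclusion.

**Theorem 1 (Plain sequents).** Every derivable plain wand-free sequent has a cut-free LBI derivation in which only single formulas $F\supset G$ are contracted. Derivability of plain wand-free sequents is PSPACE-complete, and it is PSPACE-hard already without $1$.

*Proof.* The first claim follows from Proposition 1 with $\Delta=\Gamma$.

For the upper bound, take a frugal LBIP derivation of a plain sequent of size $n$. Shorten it so that no sequent repeats on a branch. It remains frugal. The upward steps on a branch are of four kinds.

- A *jump* passes to a side of a proper split, to the $1$ of a trivial split, or to a left premise of $\supset\!L'$ whose layer lies under a comma.
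- An *unfolding* replaces a leaf by one of its unfoldings.
- An *extension* is an application of $\supset\!R$.
- All other steps are *idle*: they leave the antecedent unchanged.

A jump strictly decreases the weight, so there are at most $n$ jumps. Between jumps the set of formulas forced by the antecedent can only grow, by Lemma 2. By frugality each extension adds a new subformula of the end sequent to that set. So there are at most $n(n+1)$ extensions.

Only extensions increase the size of the antecedent, each by at most $n$, and every unfolding decreases it. So there are $O(n^3)$ unfoldings. At most $n$ idle steps occur consecutively, since their consequents must differ.

The depth is therefore $O(n^4)$. An alternating machine can search for such a derivation in polynomial time, which gives membership in PSPACE [3].

Hardness holds because BI is conservative over intuitionistic logic [9], which is PSPACE-hard [14]. $\square$

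### 4.3 Arbitrary wand-free sequents

**Theorem 2 (Upper bound).** A derivable wand-free sequent of size $n$ has a cut-free LBI derivation whose sequents all have size at most $N_{O(n)}$. Hence wand-free derivability is in TOWER.

*Proof.* Proposition 1 gives an LBIP$^+$ derivation in which all weights are at most $n$. Expanding it into LBI gives weights at most $n+1$, the extra $1$ coming from trivial splits. Every formula in it is $1$ or a subformula of the end sequent.

Removing repeated ";"-components yields the size bound, as shown in Appendix B. Derivability is then a least fixed point on the finite set of sequents of that size over these formulas. $\square$

## 5 One Unit Is TOWER-Hard

### 5.1 Rows and counters

**Definition 7 (Tile systems).** A *tile system* is a finite nonempty set of tiles, with subsets of left tiles and right tiles, and with horizontal and vertical compatibility relations.

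A *row* of width $N$ is a word $\tau_0\cdots\tau_{N-1}$ that starts with a left tile, ends with a right tile, and has each $(\tau_j,\tau_{j+1})$ horizontally compatible. A row $\tau'$ *follows* $\tau$ if each $(\tau_j,\tau'_j)$ is vertically compatible. A *run* is an infinite sequence of rows, each following its predecessor.

**Lemma 3 (Runs).** Given a tile system and $k$ in unary, it is TOWER-hard to decide whether there is no run of width $N_k$.

*Proof.* See Appendix C. $\square$

The *counter system* has tiles $(b,c)\in\{0,1\}^2$, read as a bit and a carry. Left tiles have $c=1$, and every tile is a right tile. The pair $((b,c),(b',c'))$ is horizontally compatible iff $c'=bc$, and vertically compatible iff $b'\equiv b+c \pmod 2$.

Its rows of width $N$ correspond to the numbers modulo $2^N$, least significant bit first. Only $v+1$ follows $v$, and $v=-1$ iff the last tile is $(1,1)$.

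### 5.2 The sequent

Fix a tile system $\mathcal T$ and $k$. We use *registers* of levels $0,\dots,k+1$. Each level $h\le k$ has two *counters* $I_h$ and $J_h$, meant to hold numbers modulo $N_h$. Level $k+1$ has one register $R$. The tile system of $R$ is $\mathcal T$, and that of a counter of positive level is the counter system.

Each register $X$ has three *pins* $X^p$, for $p\in\mathbb Z/3$. In a set $P$ of pins, a register is *full* if all three of its pins are in $P$. A pin is *visible* in $P$ if it belongs to $P$ and its register is not full.

The intention is that $X^{p+1}$ holds the successor of $X^p$ whenever both are visible. Nothing is required of a full register. One can thus go round its three pins indefinitely, advancing the value at each step.

**Definition 8 (Labels and constraints).** The set $\mathcal L$ of *labels* consists of:

- $\max(Y^p)$ for a counter $Y$, with values $0,1$;
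- $\mathrm{eq}(I_h^q,J_h^r)$, with values $0,1$;
- $X^p[Y^q]$ for $X$ of level $h+1$ and $Y$ of level $h$, whose values are the tiles of $X$.

The *constraints* are the following, for all $p,q,r$. In C1–C6, $0\le h\le k$, $I=I_h$, $J=J_h$, and $X$ has level $h+1$.

- **C0.** $\max(Y^p)\ne\max(Y^{p+1})$ for $Y$ of level $0$.
- **C1.** $\mathrm{eq}(I^q,J^r)=\mathrm{eq}(I^{q+1},J^{r+1})$.
- **C2.** If $\max(I^q)=\max(J^r)=1$, then $\mathrm{eq}(I^q,J^r)=1$.
- **C3.** If $\mathrm{eq}(I^q,J^r)=1$, then $X^p[I^q]=X^p[J^r]$.
- **C4.** If $\max(I^q)=0$, then $(X^p[I^q],X^p[I^{q+1}])$ is horizontally compatible. Otherwise the first is a right tile and the second is a left tile.
- **C5.** $(X^p[I^q],X^{p+1}[I^q])$ is vertically compatible.
- **C6.** If $X$ is a counter and $\max(I^q)=1$, then $\max(X^p)=1$ iff $X^p[I^q]=(1,1)$.

A *clash* is a set of label–value pairs of one of two kinds: $\{(\ell,v),(\ell,v')\}$ with $v\neq v'$, or an assignment to the labels of one constraint that violates it.

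An *escape* $\omega$ for a clash chooses one pin from each register mentioned in the clash. Let $O(\omega)$ be the set of labels that mention a pin in $\omega$.

**Definition 9 (The sequent $D(\mathcal T,k)$).** Take variables $e$, $t_\ell$ and $a_{\ell,v}$, and write $\prod$ for iterated $*$. Put
$$Q_\ell=t_\ell\wedge\Big((e*t_\ell)\supset\bigvee_v a_{\ell,v}\Big),\qquad B_{c,\omega}=\Big(\bigwedge_{(\ell,v)\in c}(a_{\ell,v}*\top)\Big)*\Big(\prod_{\ell\in O(\omega)}t_\ell\Big)*\top .$$
For $\mathcal L=\{\ell_1,\dots,\ell_m\}$, the sequent $D(\mathcal T,k)$ is
$$(1;e),\,Q_{\ell_1},\dots,Q_{\ell_m}\ \vdash\ \bigvee_{c,\omega}B_{c,\omega},$$
where $c$ ranges over clashes and $\omega$ over their escapes.

There are $O(k)$ labels, and a clash involves at most three labels and three registers. So the sequent is computable in polynomial time. It contains $1$ exactly once.

### 5.3 From a run to a countermodel

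**Proposition 2.** If $\mathcal T$ has a run of width $N_k$, then $D(\mathcal T,k)$ fails in a finite BI algebra in which $1=\top$.

*Proof.* There are finitely many rows, so there is a periodic run. Let $M_R$ be its period, and let $M_X=N_h$ for a counter $X$ of level $h$. For $X$ of positive level, each element of $\mathbb Z/M_X$ now names a row, and the row $v+1$ follows the row $v$.

*Worlds.* A world is a pair $(S,\alpha)$ with *support* $S\subseteq\mathcal L\cup\{e\}$. The pins of $S$ are those mentioned by its labels. If $e\notin S$, then $\alpha$ is empty. If $e\in S$, then $\alpha$ gives each visible pin $X^p$ a value in $\mathbb Z/M_X$, with $\alpha(X^{p+1})=\alpha(X^p)+1$ whenever both pins are visible.

Put $(S,\alpha)\le(S',\alpha')$ if $S\subseteq S'$ and $\alpha,\alpha'$ agree wherever both are defined. This order is transitive, because a pin that has a value at two nested supports has one at every support between them.

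*Interpolation.* Suppose $x\le z$ and $S_x\subseteq S\subseteq S_z$. We claim that some world $y$ with support $S$ satisfies $x\le y\le z$. This is clear if $e\notin S$.

Otherwise treat separately each register with a visible pin in $S$. If it is not full at $z$, copy its values from $z$. If it is full at $z$, then $z$ imposes no condition. In that case at most two of its pins are visible in $S$, and any values given by $x$ extend to them, since adding $1$ is a bijection.

*The algebra.* On upward closed sets of worlds define
$$U*V=\{z:\ \text{some }x\in U,\ y\in V\text{ with disjoint supports satisfy }x,y\le z\}.$$
Let $x,y\le z$ have disjoint supports. One of them, say $y$, lacks $e$. Interpolating between $x$ and $z$ gives a world with support $S_x\cup S_y$, and this world is also above $y$.

It follows that both bracketings of a triple product consist of the worlds lying above three worlds with pairwise disjoint supports, one from each factor. So $*$ is associative. It is also commutative, preserves unions, and has the set of all worlds as unit. We thus have a BI algebra with $1=\top$.

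*The valuation.* Suppose $e,\ell\in S$ and no register of $\ell$ is full. Then $\ell$ has an *intended value*:

- $\max(Y^p)$ is $1$ iff $\alpha(Y^p)=-1$;
- $\mathrm{eq}(I^q,J^r)$ is $1$ iff $\alpha(I^q)=\alpha(J^r)$;
- $X^p[Y^q]$ is the tile at position $\alpha(Y^q)$ of the row $\alpha(X^p)$.

Intended values satisfy C0–C6 wherever they are defined.

Let the variable $e$ hold iff $e\in S$, and let $t_\ell$ hold iff $\ell\in S$. Let $a_{\ell,v}$ hold iff $e,\ell\in S$ and either some register of $\ell$ is full or $v$ is the intended value. All these sets are upward closed.

The implication in $Q_\ell$ holds everywhere, so the antecedent holds at the world with support $\mathcal L\cup\{e\}$.

If $B_{c,\omega}$ held anywhere, some world whose support avoids $O(\omega)$ would satisfy $a_{\ell,v}$ for all $(\ell,v)\in c$. No register of $c$ is full at that world. Hence $c$ would consist of intended values, which is impossible for a clash. $\square$

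### 5.4 From a countermodel to a run

Suppose $D(\mathcal T,k)$ fails in some BI algebra, and identify formulas with their values. Choose a prime filter $w$ that contains the antecedent but not the consequent.

For filters $x,y$, let $xy$ be the upward closure of $\{F*G:F\in x,\,G\in y\}$. This is an associative, commutative and monotone operation on filters. The next lemma is standard in relevance logic [12].

**Lemma 4 (Prime extension).** If $xy\subseteq z$ and $z$ is prime, then $x'y\subseteq z$ for some prime filter $x'\supseteq x$.

*Proof.* The set $\{F: F*G\notin z\text{ for some }G\in y\}$ is an ideal, because $z$ is prime, $y$ is closed under meets, and $*$ preserves finite joins. It is disjoint from $x$. Take a prime filter that contains $x$ and avoids it. $\square$

For $S\subseteq\mathcal L$, let $f(S)$ be the filter generated by $\prod_{\ell\in S}Q_\ell$, the empty product being $1$. Let $E$ be the filter generated by $1\wedge e$. For a set $P$ of pins, let $\mathcal L(P)$ be the set of labels whose pins all lie in $P$.

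**Definition 10 (Nodes).** A *node* is a prime filter $x$ together with a set $P_x$ of pins such that
$$E\,f(\mathcal L(P_x))\subseteq x\qquad\text{and}\qquad x\,f(\mathcal L\setminus\mathcal L(P_x))\subseteq w.$$
Write $x\sqsubseteq z$ if $P_x\subseteq P_z$ and $x\,f(\mathcal L(P_z)\setminus\mathcal L(P_x))\subseteq z$.

The relation $\sqsubseteq$ is transitive. The filter $w$, with all the pins, is a node above every node.

**Lemma 5 (Properties of nodes).**

(a) If $z$ is a node and $P\subseteq P_z$, there is a node $y\sqsubseteq z$ with $P_y=P$. Given also $x\sqsubseteq z$ with $P_x\subseteq P$, we can require $x\sqsubseteq y$.

(b) If all pins of $\ell$ are visible in $P_z$, there is exactly one value $v$ with $a_{\ell,v}*\top\in z$. Call it $\ell(z)$. Wherever they are defined, these values satisfy C0–C6, and $x\sqsubseteq z$ implies $\ell(x)=\ell(z)$.

*Proof.* (a) Apply Lemma 4 with second factor $f(\mathcal L(P_z)\setminus\mathcal L(P))$. As first factor take $E\,f(\mathcal L(P))$, or take $x\,f(\mathcal L(P)\setminus\mathcal L(P_x))$ if $x$ is given.

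(b) Lemma 4 gives a prime $y\supseteq E\,f(\{\ell\})$ with $y\,f(\mathcal L(P_z)\setminus\{\ell\})\subseteq z$. Now
$$(1\wedge e)*Q_\ell\ \le\ Q_\ell\wedge(e*t_\ell)\ \le\ \bigvee_v a_{\ell,v}.$$
This is the only use of the occurrence of $1$ in the sequent. Since $y$ is prime, it contains some $a_{\ell,v}$, and so $a_{\ell,v}*\top\in z$.

Suppose $z$ contained $a_{\ell,v}*\top$ for all pairs in a clash $c$, none of whose registers is full in $P_z$. Choose an escape $\omega$ outside $P_z$. Then $O(\omega)\subseteq\mathcal L\setminus\mathcal L(P_z)$, so $B_{c,\omega}\in w$, a contradiction. This proves uniqueness and the constraints.

Finally, membership of $a_{\ell,v}*\top$ passes upwards along $\sqsubseteq$, because $\top*\top\le\top$. $\square$

The rest of the argument uses only Lemma 5.

**Definition 11 (Walks).** Let $x_0\sqsubseteq z$. Choose some registers, each having exactly one pin in $x_0$ and all three in $z$. A *walk* of these registers under $z$ is a sequence
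$$x_0\sqsubseteq y_0\sqsupseteq x_1\sqsubseteq y_1\sqsupseteq x_2\sqsubseteq\cdots$$
of nodes below $z$. The pins of $y_i$ are those of $x_i$, together with $Y^{q+1}$ for each chosen register $Y$ whose pin in $x_i$ is $Y^q$. The pins of $x_{i+1}$ are those of $y_i$ without these old pins $Y^q$.

Walks exist by Lemma 5(a). If $b\sqsubseteq x_0$ has no pin of the chosen registers, the whole walk can be kept above $b$.

Let $\mathrm{Base}_h$ be the set of all pins of $I_0,\dots,I_{h-1}$. An *$h$-node* is a node whose pins of level below $h$ are exactly $\mathrm{Base}_h$. Every $(h+1)$-node is also an $h$-node.

An $(h+1)$-node will store rows. We read them by running $I_h$ below the node, and we show that the readings are consistent by running $J_h$ above it.

**Proposition 3 (Values of registers).** Let $X$ have level $h$. To each $h$-node $z$ and each pin $X^p$ visible in it, one can assign a value $\mathrm{val}(z,X^p)$. It is a bit if $h=0$, and otherwise a row of width $N_{h-1}$ in the tile system of $X$. For a counter it is thus a number modulo $N_h$. The values satisfy:

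- **V1.** If $x\sqsubseteq z$, then $\mathrm{val}(x,X^p)=\mathrm{val}(z,X^p)$ whenever both are defined.
- **V2.** $\mathrm{val}(z,X^{p+1})$ follows $\mathrm{val}(z,X^p)$ whenever both are defined. For a counter, it is larger by $1$.
- **V3.** For a counter, $\max(X^p)(z)=1$ iff $\mathrm{val}(z,X^p)=-1$.

*Proof.* We use induction on $h$. For $h=0$, put $\mathrm{val}(z,X^p)=\max(X^p)(z)$ and use C0.

Assume the claim for $h$. Let $I=I_h$ and $J=J_h$, and let $X$ have level $h+1$. A walk of $I$, of $J$, or of both that starts at an $h$-node consists of $h$-nodes. By V1 and V2, each walking counter increases by $1$ from $x_i$ to $x_{i+1}$.

*Step 1: equality is recognised.* Suppose $\mathrm{val}(m,I^q)=\mathrm{val}(m,J^r)$ at an $h$-node $m$. Take $x_0\sqsubseteq m$ with pins $\mathrm{Base}_h\cup\{I^q,J^r\}$, and walk both counters under $w$.

By C1 at the nodes $y_i$, the eq-label of the two current pins has the same value at every $x_i$. At some $x_i$ both counters are $-1$, and there that value is $1$, by V3 and C2. Hence $\mathrm{eq}(I^q,J^r)(m)=1$.

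*Step 2: a position determines a tile.* Let $z$ be an $(h+1)$-node in which $X^p$ is visible. A *probe* of $z$ is an $h$-node $x\sqsubseteq z$ containing $X^p$ and exactly one pin $I^q$ of $I$. Its *position* is $\mathrm{val}(x,I^q)$ and its *tile* is $X^p[I^q](x)$.

Fix a position $j$. The node $z$ has no pin of $J$. Start at a node above $z$ with pins $P_z\cup\{J^0\}$, and walk $J$ under $w$, staying above $z$. This reaches an $h$-node $u\sqsupseteq z$ with pins $P_z\cup\{J^r\}$ and $\mathrm{val}(u,J^r)=j$.

Let $x$ be any probe at position $j$. Choose $x\sqsubseteq m\sqsubseteq u$ with $P_m=P_x\cup\{J^r\}$. By V1, both $I^q$ and $J^r$ have value $j$ at $m$. Step 1 and C3 give
$$X^p[I^q](x)=X^p[I^q](m)=X^p[J^r](m)=X^p[J^r](u).$$
The last term does not depend on $x$. So all probes at position $j$ have the same tile.

*Step 3: the tiles form a row.* The node $z$ contains all pins of $I$. Take $x_0\sqsubseteq z$ with pins $P_z\setminus\{I^1,I^2\}$, and walk $I$ under $z$. The nodes $x_i$ are probes for every pin of $X$ visible in $z$, and they run cyclically through all positions.

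Define the $j$-th tile of $\mathrm{val}(z,X^p)$ to be the common tile of the probes at position $j$. This word is a row, by C4 at the nodes $y_i$ and V3 for $I$.

V1 holds because a probe of a lower $(h+1)$-node is also a probe of $z$. V2 follows from C5 at the nodes $x_i$. V3 follows from C6 at a probe with position $-1$. $\square$

### 5.5 The main theorem

**Theorem 3 (One unit).** Derivability in wand-free BI is TOWER-complete. It remains so for sequents in which $1$ occurs exactly once.

*Proof.* Membership is Theorem 2. For hardness, by Lemma 3 it suffices to show that $D(\mathcal T,k)$ is derivable iff $\mathcal T$ has no run of width $N_k$.

If there is a run, the sequent is underivable by Proposition 2. Conversely, suppose it is underivable, so that Section 5.4 applies. Start at a node with pins $\mathrm{Base}_{k+1}\cup\{R^0\}$ and walk $R$ under $w$. By V1 and V2, the successive values of $R$ form a run. $\square$

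**Corollary 1 (Size of sequents).** There is no elementary function $g$ such that every derivable wand-free sequent of size $n$ with one occurrence of $1$ has an LBI derivation using only sequents of size at most $g(n)$. This holds even if Cut is allowed.

*Proof.* Variables foreign to the end sequent can be replaced by $\top$. Given such a $g$, the fixed-point computation over all sequents of size at most $g(n)$ would take elementary time, contradicting Theorem 3. $\square$

**Corollary 2 (Affine BI).** Validity of wand-free sequents is TOWER-hard over every class of BI algebras that contains the finite ones satisfying $1=\top$.

*Proof.* By Proposition 2 and the proof of Theorem 3, $D(\mathcal T,k)$ is either derivable or fails in such an algebra. $\square$

## 6 Conclusion

In wand-free BI, negative occurrences of the unit are the only cause of structural contraction. One such occurrence raises the complexity from PSPACE to TOWER.

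The closest work is Arisaka's [1], which supplied the phenomenon and the ideas behind Definition 3. Suppressed passages in the source file of [1] announce decidability for the fragment with neither wand nor unit, and leave the case with the unit unfinished. We claim no novelty for the bare decidability of that smaller fragment.

Measures that maximise over ";" and add over "," are familiar from work on distributive substructural logics [5, 7] and appear in Ramanayake's study of LBI [11]. They cannot decide full BI, by the theorem of Galatos, Jipsen, Knudstorp and Ramanayake [6]. Theorem 2 applies that idea where it does work. The depth count in Theorem 1 extends the usual loop check for intuitionistic logic.

Counters indexed by smaller counters are due to Stockmeyer [15]. Associativity is also the source of intermediate points in the undecidability proofs of [6, 8], which have the wand or Boolean negation available. Neither is available here. Instead, the three pins generate the successive values of each counter, and a single unit supplies all the labels.

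Two questions remain. Our reduction uses disjunction, and we have not determined the complexity without it. Also, Corollary 1 concerns whole sequents. We have not proved a corresponding lower bound on the size of an individual contracted structure.

## Appendix A: Proof of Lemma 2

**(a)** We use induction on $|\Gamma|$. A proper split of $\Delta'$ is a proper split of $\Delta$. A trivial split $\langle\Delta'\mid1\rangle$ can be replaced by $\langle\Delta\mid1\rangle$ by the induction hypothesis, and symmetrically. The other cases are immediate.

Reflexivity follows by induction, since $\Delta_1;\Delta_2\leadsto\Delta_i$ and $\langle\Delta_1\mid\Delta_2\rangle$ is a split of $\Delta_1,\Delta_2$.

**(b)** The clauses of Definition 5 are monotone, so it suffices to treat each law in the empty context. The laws for ";" and the commutativity of "," are immediate.

For associativity, note that the only split of $1$ is $\langle1\mid1\rangle$. Unwinding the definition and using (a), $\Delta\Vdash(\Gamma_1,\Gamma_2),\Gamma_3$ holds iff there is a nonempty $Z\subseteq\{1,2,3\}$ such that

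- $\Delta$ reduces to the comma-product of structures $\Delta_i\Vdash\Gamma_i$, for $i\in Z$; and
- $1\Vdash\Gamma_i$ for $i\notin Z$.

This condition is symmetric in the three indices.

For $Eq_2$, if $\Delta\Vdash\Sigma$, then the split $\langle\Delta\mid1\rangle$ shows $\Delta\Vdash\Sigma,1$. Conversely, let $\langle\Delta_1\mid\Delta_2\rangle$ be a split with $\Delta_1\Vdash\Sigma$ and $\Delta_2\Vdash1$. Then $\Delta_2\leadsto1$. For each of the three forms of split this gives $\Delta\leadsto\Delta_1$, and (a) applies.

**(c)** Let the leaf $K$ be replaced by $\Phi$. Since $K\ne1$, the replacement commutes with reductions and splits, doing nothing where the leaf is absent. Induction on $|\Gamma|$ leaves only the case in which $\Gamma=K$ and $\Delta$ reduces to this very leaf. Then $\Delta^\bullet\leadsto\Phi$, so $\Delta^\bullet\Vdash\Phi$ by (a), and hence $\Delta^\bullet\Vdash K$. $\square$

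## Appendix B: Proof of the Size Bound in Theorem 2

Let $\Gamma^\circ$ result from $\Gamma$ by deleting repeated components in every ";"-list, innermost first. Call $\Gamma$ *reduced* if $\Gamma=\Gamma^\circ$. The operation preserves weight and satisfies $\Gamma(\Sigma)^\circ=\Gamma(\Sigma^\circ)^\circ$. The sequents $\Gamma\vdash H$ and $\Gamma^\circ\vdash H$ are interderivable by $Wk$ and $Ctr$, through sequents no larger than the former.

Let $s_m$ be the largest size of a reduced structure of weight at most $m$ over the available formulas. Then $s_1\le n+1$.

A reduced structure of weight at most $m+1$ is a ";"-list of distinct components. Each is a formula, or a comma-product of at most $m+1$ reduced structures of weight at most $m$. So each has size at most $(m+1)s_m$.

There are $2^{O(s\log(n+2))}$ structures of size at most $s$. Hence $s_{m+1}\le2^{O(n^2s_m)}$ for $m\le n$, and $s_{n+1}\le N_{O(n)}$.

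Apart from its formulas, an LBI inference is determined by a context and at most two structures. With weights at most $n+1$, the hole lies under at most $n$ commas. After merging consecutive uses of the same connective, the context consists of $O(n)$ side structures.

Replace all these structures by their reduced forms. The result is an instance of the same rule. Its sequents have size $O(n\,s_{n+1})$ and the same reduced forms as before. Joining consecutive inferences through those reduced forms gives the required derivation. $\square$

## Appendix C: Proof of Lemma 3

We use the usual encoding of machines by tiles [4], with a clock that restarts the computation.

Take an instance of a problem in TOWER. In elementary time we can compute $k$ and a deterministic one-tape machine that decides this instance. The machine starts on a blank one-way infinite tape and halts in fewer than $N-1$ steps, where $N=N_k$. Let it repeat its final configuration forever.

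Write configurations as words of length $N$, with the state attached to the scanned symbol. Each symbol of the next configuration is a function $\delta(a,b,c)$ of the symbol $b$ in that cell and its neighbours $a,c$. A marker $\#$ stands for a missing neighbour. Extend $\delta$ arbitrarily to all triples.

A tile is a tuple $(a,b,c,\kappa,r)$. Here $b$ is neither $\#$ nor a symbol carrying the accepting state, $\kappa$ is a counter tile, and $r\in\{0,1\}$ is a restart flag. The $\kappa$-components obey the counter system. In addition:

- Left tiles have $a=\#$.
- Right tiles have $c=\#$, and have $r=1$ iff $\kappa=(1,1)$.
- Horizontal compatibility requires $a'=b$, $b'=c$ and $r'=r$.
- Vertical compatibility requires $b'=\delta(a,b,c)$ if $r=0$. If $r=1$, it requires $b'$ to be the initial head symbol when $a=\#$, and blank otherwise.

A row thus consists of a word without the accepting state and a number modulo $2^N$. Each step increments the number. It resets the word to the initial configuration if the number was $-1$, and otherwise applies $\delta$.

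If the machine rejects, pairing each $v<2^N$ with the configuration at time $v$ gives a periodic run. Conversely, every run reaches the number $-1$ and then lists the first $N$ configurations. So a run exists only if the machine rejects. $\square$
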